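# Cold Features Make Hot Parameters Expensive: The Download Complexity of Federated Submodel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodel optimization, each of $N$ clients holds the dense layers of a model and a few of its embeddings. Ding et al. showed that the heat of a parameter, the number of clients that hold it, determines how its updates should be scaled. We ask whether heat also determines how often the parameter must be communicated. For smooth, strongly convex losses with condition number $\kappa$, the dense block alone needs about $N+\sqrt{N\kappa}$ messages. We show that cold embeddings leave its upload cost unchanged but can raise its download cost by a factor of nearly $\sqrt N$. When the embeddings have bounded heat, the dimension-free download complexity of span algorithms is, up to logarithmic factors, $\sum_i(1+\sqrt\kappa/\rho_i)$. Here $\rho_i$ is the least $r$ such that $N/r^2$ clients lie within distance $r$ of client $i$ in the graph of shared embeddings. A ring gives $N^{2/3}\sqrt\kappa$, and an expander gives nearly $N\sqrt\kappa$. The hard instances are quadratics of exponential dimension, and we prove that quadratic instances require such dimension.

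## 1 Introduction

Recommendation and language models consist of a large embedding table and some dense layers. When they are trained by federated learning [1], a client needs only a *submodel*: the dense layers and the embeddings of its own items or words [2]. Ding et al. [3] observed that the number of clients holding a parameter, its *heat*, varies widely. Their method FedSubAvg rescales each update by inverse heat, which removes the resulting ill-conditioning. Each selected client still downloads its whole submodel.

One line of work shows that hot parameters are cheap in isolation. If all $N$ clients hold all parameters, then $\tilde\Theta(N+\sqrt{N\kappa})$ client queries are necessary and sufficient [4, 5, 6], compared with $N\sqrt\kappa$ for accelerated gradient descent. There are extensions to sparse components [7] and to private parameters [8]. If some parameters have small heat $n_{\min}$, however, the finite-sum guarantee after rescaling becomes $\tilde O(N+N\sqrt{\kappa/n_{\min}})$. With embeddings of heat two, these results place the cost of the dense layers anywhere between $\sqrt{N\kappa}$ and $N\sqrt\kappa$.

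A second line of work exploits the graph of shared variables to speed up decentralized methods [9, 10]. A third proves downlink lower bounds for nonconvex problems under random sparsification [11, 12]. To our knowledge, none determines how the cost of one block depends on the way the *other* blocks are shared.

We determine this dependence. One might hope to synchronize cold embeddings often and dense layers rarely, paying for each block what it would cost alone. This hope fails, and heat statistics do not predict by how much. Our contributions are as follows.

- We prove a lower bound on dense downloads in terms of the growth of balls in the co-occurrence graph. It holds even if uploads, embedding traffic and local computation are free.
- We give an algorithm for general smooth, strongly convex losses. It matches the lower bound up to logarithms on every pattern of bounded embedding heat. On rings and tori, it matches up to constants for large $\kappa$ and high accuracy.
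- We show that uploads have no such dependence on the graph. For quadratics of dimension $d$, downloads cost at most a factor of about $\log d$ more than uploads.

## 2 Problem Formulation

**Optimization Objective.** The model is $x=(x_0,\dots,x_M)$, where $x_0$ is the dense block and the others are embedding blocks. Client $i$ holds the blocks in $S(i)\ni0$. Let $A_m=\{i:m\in S(i)\}$. The heat of block $m$ is $n_m=|A_m|\ge1$, so $n_0=N\ge2$. We minimize
$$F(x)=\sum_{i=1}^N f_i(x_{S(i)}).$$

**Assumption 1.** Each $f_i$ is $1$-strongly convex and $\kappa$-smooth on its submodel, with $\kappa\ge2$.

This is the globally convex case of the Hessian assumption in [3], normalized. It makes $F$ $1$-strongly convex and $\kappa$-smooth in the norm
$$\|x\|_n^2=\sum_m n_m\|x_m\|^2=\sum_i\|x_{S(i)}\|^2.$$
An algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat x-x^*\|_n^2\le\epsilon\|x^*\|_n^2$, where $x^*$ minimizes $F$ and $0<\epsilon<1$.

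**Communication Model.** We use a blockwise span model in the style of Arjevani and Shamir [13]. A message is one vector of one block, sent between the server and one client. Sending a vector to $k$ clients counts as $k$ downloads.

In each block, the server may send or output any linear combination of the vectors it has received in that block. Client $i$ may upload any vector of $\mathcal W_{i,m}$, where $\mathcal W_i=\prod_{m\in S(i)}\mathcal W_{i,m}$ is the smallest product of subspaces that contains its downloads and satisfies $\nabla f_i(\mathcal W_i)\subseteq\mathcal W_i$.

This permits unlimited local gradient steps. It also permits proximal steps: at the minimizer of a proximal objective over $\mathcal W_i$, the gradient lies in $\mathcal W_i$ and is orthogonal to it, so it vanishes. Schedules and coefficients may be random. In the lower bounds they may depend on the entire instance.

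For a fixed pattern $(S(i))_i$, let $\mathrm{Down}(\epsilon)$ be the least expected number of dense downloads of an $\epsilon$-accurate algorithm, in the worst case over block dimensions and losses. Define $\mathrm{Up}(\epsilon)$ in the same way for dense uploads.

**Co-occurrence Graph and Critical Radius.** In the graph $G_h$, two clients are adjacent if they share an embedding block of heat at most $h$. Write $G=G_N$. For a graph with closed balls $B(i,r)$, define
$$\rho_i=\min\{r>0:\ r^2|B(i,r)|\ge N\},\qquad \Lambda=\sum_{i=1}^N\Big(1+\frac{\sqrt\kappa}{\rho_i}\Big).$$
Then $1\le\rho_i\le\sqrt N$. Inclusion of balls gives $|\rho_i-\rho_j|\le\operatorname{dist}(i,j)$. Without embeddings, $\Lambda=N+\sqrt{N\kappa}$.

## 3 Algorithm Design

### 3.1 Why Heat Is Not Enough

**Example 1.** Give each edge of a graph its own embedding block, held by its two endpoints. Compare $N/3$ disjoint triangles with a ring of $N$ clients. In both patterns, every client holds two embeddings and every embedding has heat two. Yet $\rho_i\asymp N^{1/2}$ for the triangles and $\rho_i\asymp N^{1/3}$ for the ring.

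Informally, client sampling works because a single client must move the dense block against the curvature of all $N$ losses, so its influence is small. On the ring, a client can pass what it reads to $r$ neighbours through the embeddings, and they can move the dense block together. Passing the information costs a delay of $r$, and moving the block costs $\sqrt{N/r}$. The critical radius balances these costs. It is therefore the natural scale for sampling clients in groups.

### 3.2 Sampling Overlapping Clusters

Compute $\rho_i$ in $G$ and put $\hat\rho_i=\min\{\rho_i,\sqrt\kappa\}$.

**Lemma 1.** There is a family of clusters $C\subseteq[N]$ with radii $r_C\in[1,\sqrt\kappa]$ and weights $\chi_C:[N]\to[0,1]$, positive exactly on $C$, such that $\sum_C\chi_C=1$ and:

(a) $|C|\le4N/r_C^2$;

(b) each client $i$ lies in at most $\omega$ clusters, each with $r_C\ge\frac49\hat\rho_i$;

(c) $\sum_C r_C|\chi_C(i)-\chi_C(j)|\le\beta$ for adjacent $i,j$.

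Here $\omega=O(\log N)$ and $1\le\beta=O(\log^2N)$. Both are $O(1)$ if $G$ is *doubling*, meaning that every ball is covered by $O(1)$ balls of half its radius.

*Proof.* See Appendix B.1. ∎

We work in the dual. Let $g_i=f_i-\frac12\|\cdot\|^2$ and let $\psi_i=g_i^*$ be its conjugate. For $y=(y_{i,m})_{m\in S(i)}$, define
$$x(y)_m=-\frac1{n_m}\sum_{i\in A_m}y_{i,m},\qquad \Phi(y)=\sum_i\psi_i(y_i)+\tfrac12\|x(y)\|_n^2.$$
Up to sign, $x(y)$ is the heat-corrected average of FedSubAvg.

Each cluster keeps its own share $u=(u_i)_{i\in C}$ of $y$, extended by zero outside $C$. Write $(\chi_Cy)_i=\chi_C(i)y_i$. For a family of shares $v=(v_C)$, write $x(v)=x(\sum_Cv_C)$. Define
$$\Psi_C(u)=\sum_{i\in C}\chi_C(i)\,\psi_i\Big(\frac{u_i}{\chi_C(i)}\Big),\qquad \|u\|_C^2=2\sum_{m\ge1}n_m\|x(u)_m\|^2+\frac8{r_C^2}\|u\|^2.$$
This norm couples clients only through embeddings. A cluster can therefore solve its subproblem without further dense messages. The parameters are
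$$\alpha_C=\frac{r_C}{4\beta\sqrt\kappa},\qquad \theta=\Big(\sum_C\alpha_C^{-1}\Big)^{-1},\qquad p_C=\frac{\theta}{\alpha_C},\qquad K=\lceil4/\theta\rceil.$$

**Algorithm 1 (Overlapping cluster sampling).**

1. Each client uploads $y_i=\nabla f_i(0)$.
2. Repeat the following epoch $\lceil\log_2(\kappa^2/\epsilon)\rceil$ times.
   - Set $v_C^0=z_C^0=\chi_Cy$ for every $C$.
   - For $k=0,\dots,K-1$:
     - Put $w^k=(1-\theta)v^k+\theta z^k$. Draw $C$ with probability $p_C$, and send $x(w^k)_{S(i)}$ to each $i\in C$.
     - Using Lemma 6, compute an approximate minimizer $\tilde z_C$ of
     $$J_C(u)=\Psi_C(u)-\sum_{i\in C}\langle x(w^k)_{S(i)},u_i\rangle+\frac{\alpha_C}2\|u-z_C^k\|_C^2.$$
     - Obtain $z^{k+1}$ by replacing $z_C^k$ with $\tilde z_C$, and upload the change. Set $v^{k+1}=w^k+\alpha_C(z^{k+1}-z^k)$.
   - Set $y=\frac1K\sum_{k<K}\sum_Cv_C^k$.
3. Output $x(y)$.

The server maintains $x(v^k)$, $x(z^k)$ and $x(y)$ by linearity. Clients store their own shares. The shares of an idle client follow a fixed linear recursion, so it can catch up from the iteration counter. Restarts need no vector messages.

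The inner loop is accelerated proximal coordinate descent [14, 15] applied to the shares. Splitting by a partition of unity comes from overlapping Schwarz methods [16], which have convex and randomized versions [17, 18]. What is specific here is the choice of scales and of the norm $\|\cdot\|_C$.

## 4 Theoretical Analysis

We first state the lower bound, then the guarantee of Algorithm 1, and finally the comparison with uploads. The letters $c,c'$ denote positive universal constants.

### 4.1 Cold Features Force Dense Downloads

**Theorem 1.** Fix any pattern and any $h\ge1$. Compute $\rho_i$ in $G_h$, and let $V_r=\{i:\rho_i\le r\}$ for $1\le r\le\sqrt N$.

(a) Let $T$ be a positive integer with $T\le\frac{\sqrt\kappa}{72r\sqrt h}\ln\frac1{5\epsilon}$, and let every block have dimension at least $N^{T+3}$. There are quadratic losses satisfying Assumption 1 on which every $\epsilon$-accurate algorithm makes at least $|V_r|T/36$ dense downloads in expectation.

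(b) For $\epsilon\le(3N)^{-7}$,
$$\mathrm{Down}(\epsilon)\ \ge\ c\Big(\frac N{\log N}+\sqrt{\frac\kappa h}\,\max_r\frac{|V_r|}r\Big)\log\frac1\epsilon\ \ge\ \frac{c'\Lambda(G_h)}{\sqrt h\,\log N}\log\frac1\epsilon.$$

*Proof.* See Appendix A. ∎

The usual hard instances are chains [4, 13]. Ours is built on a tree of words whose letters are clients. A coordinate can be discovered only if its word is a subsequence of the download schedule, and a short schedule contains few words. One fixed instance thus defeats all schedules, including random ones.

### 4.2 Convergence Guarantee for Algorithm 1

**Theorem 2.** Under Assumption 1, Algorithm 1 is $\epsilon$-accurate for every pattern. In expectation, client $i$ uploads and downloads the dense block
$$O\Big(\beta\omega\Big(1+\frac{\sqrt\kappa}{\rho_i}\Big)\log\frac\kappa\epsilon\Big)$$
times, and each of its embedding blocks $O(\beta\omega\sqrt\kappa\,\log\kappa\,\log(\kappa/\epsilon))$ times.

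*Proof.* See Appendix B. ∎

Up to logarithms, the embeddings are sent no more often than under accelerated gradient descent. Together, the two theorems give the main result.

**Corollary 1.** If every embedding has heat at most $h$ and $\epsilon\le(3N)^{-7}$, then
$$\Omega\Big(\frac{\Lambda(G)}{\sqrt h\log N}\log\frac1\epsilon\Big)\ \le\ \mathrm{Down}(\epsilon)\ \le\ O\Big(\Lambda(G)\log^3N\,\log\frac\kappa\epsilon\Big).$$
The same bounds hold for the total number of dense messages in both directions.

### 4.3 Uploads and the Role of Dimension

**Theorem 3.** Under Assumption 1, the following hold for every pattern.

(a) $\mathrm{Up}(\epsilon)=O\big((N+\sqrt{N\kappa})\log(\kappa/\epsilon)\big)$. For $\epsilon\le(3N)^{-7}$, also $\mathrm{Up}(\epsilon)=\Omega\big((N/\log N+\sqrt{N\kappa})\log(1/\epsilon)\big)$.

(b) For quadratic losses of total dimension $d$, there is an $\epsilon$-accurate algorithm with $O\big((N+\sqrt{N\kappa})\log(d\kappa/\epsilon)\big)$ expected dense downloads.

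*Proof.* See Appendix C. ∎

Part (a) adapts known finite-sum techniques and serves as a baseline. Part (b) follows by transposing the algorithm of part (a). It shows that a quadratic instance needs exponential dimension to separate downloads from uploads by a polynomial factor. Conversely, Theorem 1(a) on a ring with $\kappa=N$ shows that the factor $\log d$ is necessary, up to a factor $\log N$.

## 5 Evaluation on Example Patterns

We evaluate the bounds analytically, with one embedding block per edge. Take $\kappa\ge N$ and $\epsilon\le(3\kappa)^{-7}$. Both costs below are divided by $\sqrt\kappa\log(1/\epsilon)$.

| Graph | $\rho_i$ | Dense downloads | Dense uploads |
|---|---|---|---|
| Disjoint cliques of fixed size | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |
| Ring | $\Theta(N^{1/3})$ | $\Theta(N^{2/3})$ | $\Theta(N^{1/2})$ |
| Torus $\mathbb Z_s^k$, $k$ fixed | $\Theta(N^{1/(k+2)})$ | $\Theta(N^{(k+1)/(k+2)})$ | $\Theta(N^{1/2})$ |
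| Bounded-degree expander | $\Theta(\log N)$ | $\Omega(N/\log N)$, $O(N)$ | $\Theta(N^{1/2})$ |

The download lower bounds use the first inequality of Theorem 1(b). The first three families are doubling, so Theorem 2 applies with $\beta\omega=O(1)$. The last upper bound is accelerated gradient descent in $\|\cdot\|_n$.

Disjoint copies of $K_4$ and a cubic expander have identical heats and the same number of blocks per client. Their download costs differ by a factor of $\Omega(\sqrt N/\log N)$. The bounds in the last row also remain valid when arbitrary hotter embeddings are added.

## 6 Conclusion

The upload cost of the dense block depends only on its heat and on $\kappa$. Its download cost also depends on how the cold features connect the clients, and the critical radius measures this dependence.

Our lower bound concerns span algorithms, and Algorithm 1 uses client state and local proximal steps. Two questions remain open: the exact cost when embedding heats are unbounded, and whether non-quadratic losses show the same separation in polynomial dimension.

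## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] C. Niu et al. Billion-scale federated learning on mobile clients: a submodel design with tunable privacy. MobiCom, 2020.

[3] Y. Ding, C. Niu, F. Wu, S. Tang, C. Lv, Y. Feng, G. Chen. Federated submodel optimization for hot and cold data features. NeurIPS, 2022.

[4] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[5] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

[6] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[7] K. Zhou, A. M.-C. So, J. Cheng. Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292.

[8] F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: a unified framework and universal optimization techniques. arXiv:2102.09743.

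[9] S. Chezhegov et al. A general framework for distributed partitioned optimization. arXiv:2203.00681.

[10] K. Ding, M. Maros, G. Scutari. A new decomposition paradigm for graph-structured nonlinear programs via message passing. arXiv:2512.24676.

[11] K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412.

[12] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[13] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[14] O. Fercoq, P. Richtárik. Accelerated, parallel, and proximal coordinate descent. SIAM J. Optim., 2015.

[15] Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling I. Optim. Methods Softw., 2016.

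[16] A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory.* Springer, 2005.

[17] J. Park. Additive Schwarz methods for convex optimization as gradient methods. arXiv:1912.03617.

[18] B. Jiang, J. Park, J. Xu. Randomized subspace correction methods for convex optimization. arXiv:2507.01415.

[19] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.

[20] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[21] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

[22] A. Bostan, G. Lecerf, É. Schost. Tellegen's principle into practice. ISSAC, 2003.

## A Proof of Theorem 1

### A.1 The Instance

The construction takes a number $\Delta>0$, an integer $T\ge1$ and an *$(a,b,q)$-system*. Such a system consists of:

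- disjoint sets of clients $U_0,U_1$, each of size $a\ge1$;
- for each $j\in U_p$, a set $\Gamma(j)\subseteq U_p$ of size $b\ge1$;
- for each $k\in\Gamma(j)$, a *route*: clients $j=i_0,\dots,i_q=k$ and embedding blocks $m_1,\dots,m_q$ of heat at most $h$, with $i_{s-1},i_s\in A_{m_s}$. Repetitions are allowed.

**Coordinates.** A *word* is a sequence $j_1\cdots j_t$ with $0\le t\le T$ and $j_s\in U_{s\bmod2}$. Each word of length $t$ is assigned its own dense coordinate, placed in *layer* $t(q+1)$. The last layer is $L=T(q+1)$.

For each word $wj$ with $|w|=t$ and each $k\in\Gamma(j)$, create a path
$$w=v_0,\ v_1,\dots,v_q,\ v_{q+1}=wj.$$
For $1\le s\le q$, the vertex $v_s$ is a new coordinate of block $m_s$, placed in layer $t(q+1)+s$. The edge $v_sv_{s+1}$ is owned by client $i_s$, who holds both endpoints. We say that this path *belongs to* $wj$.

Call $j$ a *reader* of $w$ if $wj$ is a word. Edges leaving $w$ are owned by its readers. Edges entering $w$ are owned by clients of $U_{|w|\bmod2}$, who are not readers of $w$.

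Let $\nu_l$ be the number of coordinates in layer $l$, and $\eta_l$ the number of edges between layers $l$ and $l+1$. All coordinates in a layer have the same forward degree and the same backward degree.

**Weights.** For $0\le l<L$, put $\Delta_l=\Delta$ if layer $l$ or $l+1$ is dense, and $\Delta_l=\Delta/q$ otherwise. Then $\sum_l\Delta_l\le3\Delta T$. Define
$$\xi_{-1}=e^\Delta,\qquad \xi_0=1,\qquad \xi_{l+1}=e^{-\Delta_l}\xi_l\quad(0\le l<L),\qquad \xi_{L+1}=-\xi_L,$$
$$c_l=\coth(\Delta_l/2)\quad(0\le l<L),\qquad \mu_l=\frac{\xi_{l-1}-\xi_{l+1}}{\xi_l}>0\quad(0\le l\le L).$$
For a coordinate $v$ of block $m$ in layer $l$, write $u_v=x_v\sqrt{n_m\nu_l/\mu_l}$. Fix $i^\circ\in U_0$, let $\varnothing$ be the empty word, and set
$$f_i=\frac12\|x_{S(i)}\|^2+\frac12\sum_{vv'\text{ owned by }i}\frac{c_l}{\eta_l}(u_v-u_{v'})^2-\mathbf 1_{i=i^\circ}(\xi_{-1}+\xi_0)u_\varnothing,$$
where the edge $vv'$ joins layers $l$ and $l+1$. Unused coordinates appear only in the first term.

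### A.2 Key Lemmas

**Lemma 2 (Smoothness).** The losses satisfy Assumption 1 if
$$\frac{N}{4b\sinh^2(\Delta/2)}\le\frac\kappa4\qquad\text{and}\qquad\frac{2hq^2}{\Delta^2}\le\frac\kappa4.\tag{1}$$

*Proof.* Since $(u_v-u_{v'})^2\le2u_v^2+2u_{v'}^2$, we have $I\preceq\nabla^2f_i\preceq(1+2\max_v\lambda_{i,v})I$. Here $\lambda_{i,v}$ is $n_m\nu_l/\mu_l$ times the sum of the weights $c/\eta$ of the edges at $v$ owned by $i$.

Suppose the steps $\Delta_\cdot$ adjacent to layer $l$ are at least $\delta$. Then $\mu_l\ge2\sinh\delta$, including in the first and last layers. Each adjacent coefficient $c$ therefore satisfies
$$\frac c{\mu_l}\le\frac{\coth(\delta/2)}{2\sinh\delta}=\frac1{4\sinh^2(\delta/2)}\le\frac1{\delta^2}.$$

At a word of length $t$, take $\delta=\Delta$ and note that $\nu_l=a^t$. A reader owns $b$ edges there, with $\eta=a^{t+1}b$. Any other client owns at most one, with $\eta=a^tb$. Since $b\le a$, both cases give $\lambda_{i,v}\le N/(4b\sinh^2(\Delta/2))$.

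An embedding coordinate has two edges, both with $\eta=\nu_l$. Taking $\delta=\Delta/q$ gives $\lambda_{i,v}\le2hq^2/\Delta^2$. By (1), the smoothness is at most $1+\kappa/2\le\kappa$. ∎

**Lemma 3 (Minimizer).** The $a^T$ words of length $T$ contribute equally to $\|x^*\|_n^2$. Together they contribute at least $e^{-6\Delta T}\|x^*\|_n^2$.

*Proof.* Set $u_v=\xi_l$ throughout layer $l$, and set unused coordinates to zero. Since $c_l(\xi_l-\xi_{l+1})=\xi_l+\xi_{l+1}$,
$$\nu_l\frac{\partial F}{\partial u_v}=\mu_l\xi_l+(\xi_l+\xi_{l+1})-(\xi_{l-1}+\xi_l)=0.$$
For $l=0$, the last term comes from the linear part of $f_{i^\circ}$. For $l=L$, the middle term is zero, as it should be. This point is therefore $x^*$.

Layer $l$ contributes $\mu_l\xi_l^2=\xi_{l-1}\xi_l-\xi_l\xi_{l+1}$. The total telescopes to $e^\Delta+\xi_L^2\le e^\Delta+1$. The last layer contributes $(e^\Delta+1)\xi_L^2$, and $\xi_L\ge e^{-3\Delta T}$. ∎

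**Lemma 4 (Subsequences).** If $6\Delta T\le\ln\frac1{5\epsilon}$, every $\epsilon$-accurate algorithm makes at least $aT/12$ dense downloads in expectation.

*Proof.* Fix a run, and let $\sigma$ list the recipients of the dense downloads so far. Call a word *reached* if it is a subsequence of $\sigma$. Prefixes of reached words are reached.

Let $Z$ consist of the reached words and the embedding coordinates on paths belonging to them. Let $Z_i$ consist of the coordinates of $Z$ held by $i$, except for those words $w$ such that $i$ is a reader of $w$ and $wi$ is not reached. These sets only grow with $\sigma$.

Consider an edge owned by $i$ on a path belonging to $wj$. If $wj$ is reached, both endpoints lie in $Z_i$. Indeed, an edge at $w$ has $i=j$, and the owner of an edge at $wj$ is not a reader of $wj$. If $wj$ is not reached, neither endpoint lies in $Z_i$: the only candidate is $w$, which is excluded from $Z_j$. Also $\varnothing\in Z_{i^\circ}$, since $i^\circ$ is not a reader of $\varnothing$. Hence $\nabla f_i$ maps $\operatorname{span}Z_i$ into itself.

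It follows by induction on messages that $\mathcal W_i\subseteq\operatorname{span}Z_i$ and that the server's vectors lie in $\operatorname{span}Z$. Uploads and embedding downloads clearly preserve this. A dense download to $i$ is supported on previously reached words $w$. After $i$ is appended to $\sigma$, each such $w$ lies in $Z_i$, because $wi$ is reached whenever it is a word.

Suppose the run ends with $|\sigma|\le aT/6$. The number of reached words of length $T$ is at most
$$\binom{|\sigma|}T\le\Big(\frac{e|\sigma|}T\Big)^T\le\frac{a^T}2.$$
The output vanishes on the others, so its relative squared error is at least $\frac12e^{-6\Delta T}\ge\frac52\epsilon$ by Lemma 3. If $\mathbb E|\sigma|<aT/12$, this happens with probability at least $1/2$ by Markov's inequality. That contradicts $\epsilon$-accuracy. ∎

### A.3 Completing the Proof

**Part (a).** Assume $V_r\ne\emptyset$. We construct a system with $a\ge|V_r|/3$, $b=\lceil N/(3r^2)\rceil$ and $q\le4r$.

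If $N\le3r^2$, use the *trivial system*: $a=\lfloor N/2\rfloor$, $\Gamma(j)=\{j\}$ and $q=0$.

Otherwise, choose a maximal set of centres in $V_r$ with pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, and each has at least $N/r^2>3$ clients. Attach every remaining client of $V_r$ to a centre within distance $2r$. This gives disjoint groups that cover $V_r$, and distances within a group are at most $q=\lfloor4r\rfloor$.

From a group of size $g$, put $\lfloor g/2\rfloor$ clients in each of $U_0$ and $U_1$. This integer is at least $g/3$, hence at least $b$. Let $\Gamma(j)$ be any $b$ clients in the same half of the same group as $j$. Use shortest paths as routes, and pad them to length $q$ by repeating $j$. Padding is possible because $j$ has a neighbour in $G_h$, and so holds an embedding of heat at most $h$.

Take $\Delta=12r\sqrt{h/\kappa}$. The left sides of (1) are at most $3r^2/\Delta^2$ and $32hr^2/\Delta^2$, both below $\kappa/4$. The instance uses at most $N^T(1+bq)\le N^{T+3}$ coordinates. Lemma 4 gives the claim.

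**Part (b).** The trivial system satisfies (1) with $\Delta=\ln(3N)$, because then $4\sinh^2(\Delta/2)\ge3N-2\ge2N$. For $\epsilon\le(3N)^{-7}$,
$$\ln\tfrac1{5\epsilon}\ge\tfrac67\ln\tfrac1\epsilon\ge6\ln(3N).$$
Taking the largest $T$ allowed in Lemma 4 gives $\Omega(N\log(1/\epsilon)/\log N)$.

Now fix $r$ and let $\Delta=12r\sqrt{h/\kappa}$. If $\Delta\le\ln(3N)$, part (a) with the largest allowed $T$ gives $\Omega(|V_r|\log(1/\epsilon)/\Delta)$. If $\Delta>\ln(3N)$, the previous bound already implies this. The first inequality follows.

For the second, sort the radii increasingly. Then $1/\rho_{(k)}\le k^{-1}\max_r|V_r|/r$, so $\sum_i1/\rho_i\le(1+\ln N)\max_r|V_r|/r$. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 1

We use ball carving as in [19]. Let $\ell=\lfloor\log_2N\rfloor+1$. For $r=1,2,4,\dots$, put $Y_r=\{i:r\le\hat\rho_i<2r\}$ and $s=r/(4\ell)$. We cover $Y_r$ by *cores* in several passes.

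A pass starts with the set $Y$ of uncovered points of $Y_r$. Pick $o\in Y$ and the least integer $k\ge0$ with
$$|Y\cap B(o,2s(k+1))|\le2\,|Y\cap B(o,2sk)|.$$
Then $k\le\ell-1$. Make $Y\cap B(o,2sk)$ a core, delete $B(o,2s(k+1))$ from $Y$, and repeat until $Y$ is empty. The cores of one pass are more than $2s$ apart and cover at least half of its initial set. So $\ell$ passes suffice.

For each core $C^\circ$, define
$$\phi_C(i)=\big(1-\operatorname{dist}(i,C^\circ)/s\big)_+,\qquad C=\{\phi_C>0\},\qquad r_C=r,\qquad \chi_C=\frac{\phi_C}{\sum_{C'}\phi_{C'}}.$$
The denominator is at least one, because the cores cover all clients.

(a) We have $C\subseteq B(o,r/2)$ and $r/2<\rho_o$. Hence $|C|<4N/r^2$.

(b) Since $\hat\rho$ is $1$-Lipschitz and $s\le r/4$, membership $i\in C$ implies $\frac49\hat\rho_i<r_C<\frac43\hat\rho_i$. This allows at most two scales. The clusters of one pass are disjoint, so $\omega=2\ell$ works.

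(c) Let $i,j$ be adjacent. The values $\hat\rho_i,\hat\rho_j$ differ by a factor of at most two. At most $4\ell$ clusters contain $i$ or $j$, and their radii differ by a factor of at most six. Each satisfies $|\phi_C(i)-\phi_C(j)|\le4\ell/r_C$. Normalizing nonnegative vectors of $\ell_1$-norm at least one increases their $\ell_1$-distance by a factor of at most two. Thus $\beta=192\ell^2$ works.

If $G$ is doubling, take instead a maximal $r/4$-separated set of centres $o\in Y_r$, with cores $Y_r\cap B(o,r/4)$ and $s=r/4$. Again $C\subseteq B(o,r/2)$. Each client is within $r/2$ of $O(1)$ centres at scale $r$, so the same argument gives $\omega,\beta=O(1)$. ∎

### B.2 Key Lemmas

Let $y_i^*=\nabla g_i(x^*_{S(i)})$. Optimality of $x^*$ gives $x(y^*)=x^*$. Each $\psi_i$ is $1/\kappa$-strongly convex and has subgradient $x^*_{S(i)}$ at $y_i^*$. When $\Phi$ is expanded around $y^*$, the linear terms cancel. With $e=y-y^*$,
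$$\operatorname{gap}(y):=\Phi(y)-\Phi(y^*)\ge\frac1{2\kappa}\|e\|^2+\frac12\|x(e)\|_n^2.\tag{2}$$

Cauchy–Schwarz gives $\|x(u)\|_n\le\|u\|$. If $u$ is supported on $C$, it also gives $N\|x(u)_0\|^2\le(|C|/N)\|u\|^2$. By Lemma 1(a),
$$\|x(u)\|_n^2\le\tfrac12\|u\|_C^2,\qquad 8r_C^{-2}\|u\|^2\le\|u\|_C^2\le10\|u\|^2.\tag{3}$$

**Lemma 5 (Stable splitting).** $\sum_C\frac{\alpha_C^2}2\|\chi_C(y-y^*)\|_C^2\le\operatorname{gap}(y)$.

*Proof.* For $m\ge1$, fix $i_m\in A_m$. Writing $\chi_C(i)=\chi_C(i_m)+(\chi_C(i)-\chi_C(i_m))$ gives
$$n_m\|x(\chi_Ce)_m\|^2\le2\chi_C(i_m)^2\,n_m\|x(e)_m\|^2+2\sum_{i\in A_m}(\chi_C(i)-\chi_C(i_m))^2\|e_{i,m}\|^2.$$
Every $i\in A_m$ is equal or adjacent to $i_m$. Use Lemma 1(c), $r_C^2\le\kappa$ and $\sum_C\chi_C^2\le1$, and then (2):
$$\sum_Cr_C^2\|\chi_Ce\|_C^2\le4\kappa\|x(e)\|_n^2+(4\beta^2+8)\|e\|^2\le24\beta^2\kappa\operatorname{gap}(y).$$
Finally, $\alpha_C^2/2=r_C^2/(32\beta^2\kappa)$. ∎

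**Lemma 6 (Inner solver).** With $O(r_C\log\kappa)$ exchanges of their embedding blocks and no dense messages, the clients of $C$ can deterministically compute $\tilde z_C$ such that, for all $u$,
$$J_C(\tilde z_C)+\frac{\alpha_C}2\|u-\tilde z_C\|_C^2\le J_C(u)+\frac{\alpha_C}4\|\tilde z_C-z_C^k\|_C^2.\tag{4}$$

*Proof.* Drop the indices $C$ and $k$, except in the norm. Let $\bar z$ minimize $J$, and put $R=\|z-\bar z\|$.

By (3), the smooth part of $J$ has a constant Hessian $\mathbf A$ with $8\alpha r^{-2}I\preceq\mathbf A\preceq10\alpha I$. Its gradient requires only the embedding blocks of $x(u-z)$, which the server can aggregate. Moreover, $\Psi(u)=\sum_i(\chi(i)g_i)^*(u_i)$. By Moreau's identity, its proximal map consists of local proximal steps on the $g_i$.

For a convex composite objective whose smooth part is $L$-smooth, $t$ steps of FISTA from $u_0$ have objective error at most $2L\|u_0-\bar z\|^2/(t+1)^2$ [20]. By strong convexity, $\lceil5r\rceil$ steps therefore halve the distance to $\bar z$. Starting at $z$ and restarting $O(\log\kappa)$ times gives $u'$ with $\|u'-\bar z\|\le R/(20\kappa)$.

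Let $\tilde z$ be one further proximal gradient step from $u'$, with step size $1/(10\alpha)$. This step is nonexpansive and fixes $\bar z$. So $\|\tilde z-\bar z\|\le R/(20\kappa)$, and hence $\|\tilde z-z\|\ge R/2$. Its optimality condition gives
$$\zeta=(10\alpha I-\mathbf A)(u'-\tilde z)\in\partial J(\tilde z),\qquad\|\zeta\|\le\alpha R/\kappa.$$
Since $\Psi$ is $1/\kappa$-strongly convex,
$$J(u)-J(\tilde z)-\frac\alpha2\|u-\tilde z\|_C^2\ge\langle\zeta,u-\tilde z\rangle+\frac{\|u-\tilde z\|^2}{2\kappa}\ge-\frac\kappa2\|\zeta\|^2\ge-\frac{\alpha^2R^2}{2\kappa}.$$
By (3) and $r^2\le\kappa$, we have $\frac\alpha4\|\tilde z-z\|_C^2\ge\alpha R^2/(2\kappa)$. As $\alpha\le1$, (4) follows. ∎

**Lemma 7 (One epoch).** Each epoch at least halves the expected gap.

*Proof.* We follow the potential argument of [14, 15], with constant momentum and inexact steps. Put $Q(v)=\frac12\|x(v)\|_n^2$ and $v_C^*=\chi_Cy^*$. The linear term of $J_C$ is $\langle\nabla_CQ(w^k),u\rangle$, and $\sum_C\Psi_C(v_C^*)+Q(v^*)=\Phi(y^*)$.

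Define $s^0=z^0$ and $s^{k+1}=(1-\theta)s^k+\theta z^k$. Induction gives $v_C^k=(1-\alpha_C)s_C^k+\alpha_Cz_C^k$. Let
$$P^k=\sum_C\big[(1-\alpha_C)\Psi_C(s_C^k)+\alpha_C\Psi_C(z_C^k)\big],$$
$$\mathcal E^k=P^k+Q(v^k)-\Phi(y^*),\qquad \mathcal D^k=\sum_C\frac{\alpha_C^2}2\|z_C^k-v_C^*\|_C^2.$$
Convexity and $\sum_C\chi_C=1$ give $\mathcal E^k\ge\operatorname{gap}(\sum_Cv_C^k)\ge0$. Also $\mathcal E^0=\operatorname{gap}(y)$, and $\mathcal D^0\le\operatorname{gap}(y)$ by Lemma 5.

Condition on the state at step $k$. Let $\tilde z_C$ be the point that $C$ would compute if drawn, and put $\delta_C=\tilde z_C-z_C^k$. Using $p_C\alpha_C=\theta$, convexity and (3),
$$\mathbb EP^{k+1}\le(1-\theta)P^k+\theta\sum_C\Psi_C(\tilde z_C),$$
$$\mathbb EQ(v^{k+1})\le Q(w^k)+\theta\sum_C\Big[\langle\nabla_CQ(w^k),\delta_C\rangle+\frac{\alpha_C}4\|\delta_C\|_C^2\Big],$$
$$\mathbb E\mathcal D^{k+1}=\mathcal D^k+\theta\sum_C\frac{\alpha_C}2\Big[\|\tilde z_C-v_C^*\|_C^2-\|z_C^k-v_C^*\|_C^2\Big].$$
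Add these and apply (4) with $u=v_C^*$. The sum is at most
$$(1-\theta)P^k+\theta\sum_C\Psi_C(v_C^*)+\mathcal D^k+Q(w^k)+\theta\langle\nabla Q(w^k),v^*-z^k\rangle.$$
Since $w^k+\theta(v^*-z^k)=(1-\theta)v^k+\theta v^*$, convexity bounds the last two terms by $(1-\theta)Q(v^k)+\theta Q(v^*)$. Hence
$$\mathbb E[\mathcal E^{k+1}+\mathcal D^{k+1}]\le(1-\theta)\mathcal E^k+\mathcal D^k.$$
Summing gives $\theta\sum_{k<K}\mathbb E\mathcal E^k\le2\operatorname{gap}(y)$. The claim follows from $\theta K\ge4$ and convexity of $\Phi$. ∎

### B.3 Completing the Proof

The initial point $y_i^0=\nabla g_i(0)$ minimizes $\psi_i$. Also
$$\|x(y^0)\|_n\le\|x^*\|_n+\|y^0-y^*\|\le\kappa\|x^*\|_n,$$
because $g_i$ is $(\kappa-1)$-smooth. So $\operatorname{gap}(y^0)\le\frac{\kappa^2}2\|x^*\|_n^2$. Lemma 7 and (2) now give $\epsilon$-accuracy.

In one epoch, cluster $C$ is drawn $Kp_C\le20\beta\sqrt\kappa/r_C$ times in expectation. Each draw costs every member one dense download, one dense upload, and $O(r_C\log\kappa)$ messages per embedding block. Summing over the clusters that contain $i$ and using Lemma 1(b) gives both counts. ∎

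## C Proof of Theorem 3

### C.1 Upper Bound for Uploads

We use loopless Katyusha [6, 21], sampling only the dense block. In this subsection, $\nabla F$ and inner products refer to $\|\cdot\|_n$, while $\nabla_0f_i$ is the ordinary partial gradient. Put
$$p=\min\{N,\kappa\}^{-1/2},\qquad\lambda=p/4,\qquad\tau=1/(4\sqrt\kappa).$$
The server holds primal points $y,z,w$ and sends $x=\tau z+\lambda w+(1-\tau-\lambda)y$ to all clients. It forms a vector $g$ equal to $\nabla F(x)$ on the embedding blocks, with
$$g_0=\frac1N\sum_i\Big[\nabla_0f_i(w)+\frac{I_i}p\big(\nabla_0f_i(x)-\nabla_0f_i(w)\big)\Big].$$
The $I_i$ are independent Bernoulli$(p)$ variables, and $\sum_i\nabla_0f_i(w)$ is recomputed only when $w$ changes. The update is $z^+=z-2\tau g$ and $y^+=x-g/(8\kappa)$. Independently, $w^+=y^+$ with probability $p$, and $w^+=w$ otherwise.

Let $B=F(w)-F(x)-\langle\nabla F(x),w-x\rangle$. The estimator is unbiased. By smoothness and convexity of the $f_i$, its variance $\sigma^2=\mathbb E\|g-\nabla F(x)\|_n^2$ satisfies
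$$\sigma^2\le\frac1{Np}\sum_i\|\nabla_0f_i(x)-\nabla_0f_i(w)\|^2\le\frac{2\kappa B}{Np}\le8\kappa\lambda B.$$
Write $\delta=F-F(x^*)$. Smoothness and expansion of the square give
$$\mathbb E\Big[\delta(y^+)+\tfrac14\|z^+-x^*\|_n^2\Big]-\tfrac14\|z-x^*\|_n^2\le\delta(x)-\tau\langle\nabla F(x),z-x^*\rangle+\frac{\sigma^2}{8\kappa}.$$
We have $\tau(x-z)=\lambda(w-x)+(1-\tau-\lambda)(y-x)$. By convexity and the variance bound, the right side is at most $\lambda\delta(w)+(1-\tau-\lambda)\delta(y)$. Therefore
$$\Pi=(1-\tau-\lambda)\delta(y)+\tfrac14\delta(w)+\tfrac14\|z-x^*\|_n^2$$
satisfies $\mathbb E\Pi^+\le\Pi-\tau\,\mathbb E\delta(y^+)$.

If $y=z=w$ initially, then $\Pi\le2\delta(y)$. The average of the next $\lceil4/\tau\rceil$ points $y^+$ thus halves the expected error. This costs $N+O(pN\sqrt\kappa)=O(N+\sqrt{N\kappa})$ expected dense uploads. Starting from zero, $\lceil\log_2(\kappa/\epsilon)\rceil$ restarts give $\epsilon$-accuracy.

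### C.2 Lower Bound for Uploads

Use the trivial system with $\Delta=\min\{2\sqrt{N/\kappa},\ln(3N)\}$, which satisfies (1). Repeat the proof of Lemma 4 with $\sigma$ listing the senders of dense uploads. Let $Z$ be the set of reached words, and let $Z_i$ consist of $Z$ and all words $wi$ with $w\in Z$.

The edges of client $i$ have the form $(w,wi)$, where $w$ does not end in $i$. So both endpoints lie in $Z_i$ if $w\in Z$, and neither does otherwise. An upload by $i$ makes every word of the current $Z_i$ reached. The induction and the counting argument are unchanged. They give $\Omega(N\log(1/\epsilon)/\Delta)$ uploads, which completes part (a).

### C.3 Transposition for Quadratics

Let $\nabla f_i(u)=\mathbf H_iu-\mathbf b_i$. Let $\mathbf H$ and $\mathbf b$ be the sums of these terms, aligned by block, so that $x^*=\mathbf H^{-1}\mathbf b$. The server obtains $\mathbf b$ from one round of uploads.

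Fix the random choices of the algorithm in C.1, run to accuracy $\epsilon'$. Its iterates depend on the $\mathbf b_i$ only through $\mathbf b$. It is therefore a linear circuit computing $\mathbf b\mapsto\mathbf R\mathbf b$, with input and output at the server. Its gates are scalar linear combinations within a block, multiplications by $\mathbf H_i$ at client $i$, and messages.

Reversing all wires and transposing all gates gives a circuit for $\mathbf R^\top$. This is the transposition principle [22]. Since $\mathbf H_i$ is symmetric and $\mathbf H_iu=\nabla f_i(u)-\nabla f_i(0)$, the new circuit is a valid algorithm. Every upload has become a download of the same block, and conversely. We draw the random choices in advance, run this circuit, and output $\mathbf R^\top\mathbf b$.

Let $\mathbf N=\operatorname{diag}(n_mI)$, so that $\mathbf N\preceq\mathbf H\preceq\kappa\mathbf N$. Put $\mathbf E=\mathbf N^{1/2}(\mathbf R-\mathbf H^{-1})\mathbf N^{1/2}$. The guarantee of C.1 holds for every right-hand side. Applying it to $\mathbf N^{1/2}u$ gives $\mathbb E\|\mathbf Eu\|^2\le\epsilon'\|u\|^2$ for every $u$. Summing over an orthonormal basis gives $\mathbb E\|\mathbf E\|_F^2\le d\epsilon'$. Hence
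$$\mathbb E\|\mathbf R^\top\mathbf b-x^*\|_n^2=\mathbb E\|\mathbf E^\top\mathbf N^{-1/2}\mathbf b\|^2\le d\epsilon'\kappa^2\|x^*\|_n^2.$$
Taking $\epsilon'=\epsilon/(d\kappa^2)$ proves part (b). ∎
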